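# An Elementary Derivation of the Bayesian Generalization Error of Binomial Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture model with a redundant component is statistically singular, and its Bayes generalization error is usually calculated by resolution of singularities. Using the Newton diagram, Yamazaki, Aoyagi and Watanabe obtained the error $(K-1/4)/n+o(1/(n\log n))$ for a binomial mixture with $K+1$ components that learns one with $K$ components. This paper proves their theorem by elementary calculus. Polynomial interpolation and a volume estimate give the coefficient $K-1/4$. One integration by parts turns this coefficient into the generalization error. The proof needs no resolution of singularities, zeta function or limit theorem, and it improves the remainder to $n^{-5/4}$ times a power of $\log n$.

**Keywords:** Bayes generalization error, Binomial mixtures, Scaling

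## 1 Introduction

When a learning machine has more components than the distribution of the data, many parameters represent that distribution and the Fisher information degenerates. The generalization error is then no longer determined by the number of parameters. Watanabe (2001) showed that the relevant quantity is the largest pole of a zeta function, which can be calculated by resolution of singularities (Hironaka, 1964).

For binomial mixtures, this calculation was carried out with the Newton diagram (Yamazaki & Watanabe, 2004; Yamazaki, Aoyagi & Watanabe, 2010). Theorem 2 of the latter paper states that

$$G(n)=\Big(K-\frac14\Big)\frac1n+o\Big(\frac1{n\log n}\Big) \tag{1}$$

when the learner has $K+1$ components and the true distribution has $K$. Later studies also work with the zeta function. Watanabe and Watanabe (2022) treated two-component multinomial mixtures, which include the case $K=1$. Kurumadani (2024) obtained the local coefficient $K-1/4$ by blowing up with the mixing ratio held fixed. That calculation applies at non-singular points of the true parameter set, so it bounds the global coefficient from above.

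Several simpler tools are known from other work on mixtures. Mixing distributions can be compared by integrating squared and interpolating polynomials (Lindsay, 1989; Wu & Yang, 2020). Prior mass can be estimated by grouping the components around the true ones (Rousseau & Mengersen, 2011). Two nearby components can be described by their weighted mean and their difference (Kasahara & Shimotsu, 2019).

We combine these three tools with the leave-one-out identity of Bayesian cross validation (Gelfand, Dey & Chang, 1992) and an integration by parts. The last step has a counterpart in Watanabe's equations of state (Watanabe, 2009; Watanabe, 2010), where it is performed after resolution of singularities and passage to a Gaussian limit. Here it is performed in the parameter space at finite $n$. The result is a self-contained proof of Eq. (1), whose only cited probabilistic input is Hoeffding's inequality.

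Section 2 recalls the generalization error and the conventional route to it. Section 3 describes the scaling method, and Section 4 applies it to binomial mixtures. Section 5 compares the two proofs. The Appendix treats one boundary case in which Eq. (1) is false.

## 2 Bayes Estimation and the Zeta Function

Let $X^n=(X_1,\dots,X_n)$ be independent samples from a distribution $q(x)>0$ on $\{0,\dots,N\}$. Let $p(x|w)$ be a learning machine with a compact parameter set $W$, and let $\varphi(w)$ be a bounded prior density. The predictive distribution and the generalization error are

$$p(x|X^n)=\frac{\int p(x|w)\prod_{i=1}^n p(X_i|w)\,\varphi(w)\,dw}{\int\prod_{i=1}^n p(X_i|w)\,\varphi(w)\,dw}, \tag{2}$$

$$G(n)=E\Big[\sum_x q(x)\log\frac{q(x)}{p(x|X^n)}\Big]. \tag{3}$$

The conventional analysis starts from

$$H(w)=\sum_x q(x)\log\frac{q(x)}{p(x|w)},\qquad J(z)=\int H(w)^z\varphi(w)\,dw. \tag{4}$$

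One finds the largest pole $-\lambda$ of $J$ and its order $m$, and substitutes them into

$$G(n)=\frac{\lambda}{n}-\frac{m-1}{n\log n}+o\Big(\frac1{n\log n}\Big). \tag{5}$$

Yamazaki et al. (2010) take Eq. (5) from the general theory, and their proof is the calculation of $\lambda$ and $m$. We do not assume Eq. (5). A reader who does accept it needs only Sections 4.1 and 4.2, together with the following notation.

For a function $g$ of $x$, put $\|g\|=\max_x|g(x)|$, and call $g$ *centered* if $\sum_xq(x)g(x)=0$. Define

$$h(x,w)=\frac{p(x|w)}{q(x)}-1,\qquad \rho(w)=\|h(\cdot,w)\|. \tag{6}$$

The function $h$ is centered and bounded. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $w$ or the samples.

## 3 Scaling and the Generalization Error

In this section, we reduce $G(n)$ to an integral that is small whenever the model is nearly homogeneous under a scaling. Define the likelihood ratios and their integrals by

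$$L=\prod_{j=1}^n\big(1+h(X_j,w)\big),\quad L_i=\prod_{j\ne i}\big(1+h(X_j,w)\big),\quad Z=\int L\varphi\,dw,\quad Z_i=\int L_i\varphi\,dw. \tag{7}$$

For a function $g(x,w)$, put

$$T[g]=\sum_{i=1}^n g(X_i,w)L_i. \tag{8}$$

Let $Y_i=Z/Z_i-1$. Since $L-L_i=h(X_i,w)L_i$, we have the leave-one-out identities

$$\frac{Y_i}{1+Y_i}=\frac1Z\int h(X_i,w)L_i\,\varphi\,dw,\qquad \sum_{i=1}^n\frac{Y_i}{1+Y_i}=\frac1Z\int T[h]\,\varphi\,dw. \tag{9}$$

The following example shows the idea and is not used in the proofs.

**Example 1** *Let $w=(u,s)$ and $h=u\,e_1(x)+s^2e_2(x)$, with a uniform prior. The operator $V=u\partial_u+\frac12s\partial_s$ satisfies $Vh=h$, so $T[h]=VL$. Apart from boundary terms, integration by parts gives $\int VL\,dw=-\frac32\int L\,dw$. The sum in Eq. (9) is then $-3/2$, whatever the samples are. In Lemma 2 below, this corresponds to $\lambda=3/4$.*

Let $n$ be large and put $\ell=\log n$. We call a quantity *negligible* if it is uniformly $O(n^{-r})$ for every $r$. With $n_x$ the number of samples equal to $x$, define an event and a set of parameters by

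$$\Omega=\big\{|n_x-nq(x)|\le\sqrt n\,\ell\ \text{ for all }x\big\},\qquad B=\big\{w:\rho(w)\le\ell^2/\sqrt n\big\}. \tag{10}$$

Hoeffding's inequality, $\Pr(|n_x-nq(x)|>t)\le2e^{-2t^2/n}$ (Hoeffding, 1963), shows that $\Pr(\Omega^c)$ is negligible. On $\Omega$, every centered $g$ satisfies

$$\Big|\sum_i g(X_i)\Big|=\Big|\sum_x\big(n_x-nq(x)\big)g(x)\Big|\le C\sqrt n\,\ell\,\|g\|. \tag{11}$$

We will use the following condition on a number $\lambda>0$:

$$\int_{\rho\le\varepsilon}\varphi\,dw\ge c\,\varepsilon^{2\lambda}\quad\text{for all small }\varepsilon>0. \tag{12}$$

**Lemma 1** *The following hold on $\Omega$.*

*(a) Outside $B$, the functions $L$ and $L_i$ are negligible.*

*(b) On $B$, we have $L_i\le 2L$, and $|T[g]|\le C\sqrt n\,\ell^2\|g\|L$ for every centered $g$.*

*(c) Under condition (12), $Z\ge c(\sqrt n\,\ell)^{-2\lambda}$.*

**Proof:** (a) On the bounded range of $h$, we have $1+y\le\exp(y-cy^2)$. Since $n_x\ge nq(x)/2$, we also have $\sum_ih(X_i,w)^2\ge cn\rho^2$. Omitting one sample changes these sums by $O(1)$. By Eq. (11), both $L$ and $L_i$ are therefore at most $C\exp(C\sqrt n\,\ell\rho-cn\rho^2)$. Outside $B$, this is at most $\exp(-c\ell^4)$.

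(b) On $B$, we have $L_i=L/(1+h(X_i,w))=L\,(1+O(\ell^2/\sqrt n))$. Insert this into Eq. (8) and use Eq. (11).

(c) If $\rho\le1/(\sqrt n\,\ell)$, then $\log L\ge-C$, by Eq. (11) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Integrate over this set. **(End of Proof)**

**Lemma 2** *Assume condition (12), and put*

$$M=\int\big(T[h]+2\lambda L\big)\varphi\,dw. \tag{13}$$

*Then*

$$G(n-1)=\frac\lambda n-\frac1{2n}E\Big[1_\Omega\frac MZ\Big]+O\Big(\frac{\ell^6}{n^{3/2}}\Big). \tag{14}$$

**Proof:** By Eq. (2), $1+Y_n=p(X_n|X^{n-1})/q(X_n)$. Hence $E[Y_n]=0$ and

$$G(n-1)=E\Big[\frac{Y_n}2-\log(1+Y_n)\Big].$$

For all samples, $1+Y_n\le C$ and $Z_n\le C^n$. Integration over $\{\rho\le1/2\}$ gives $Z\ge c2^{-n}$. Thus the expression in brackets is $O(n)$, and the contribution of $\Omega^c$ is negligible.

On $\Omega$, the first identity in Eq. (9) and Lemma 1 give $Y_n/(1+Y_n)=O(\ell^2/\sqrt n)$, and so $Y_n=O(\ell^2/\sqrt n)$. The expansion

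$$\frac y2-\log(1+y)=-\frac12\,\frac y{1+y}+O(|y|^3)$$

now yields

$$G(n-1)=-\frac12E\Big[1_\Omega\frac{Y_n}{1+Y_n}\Big]+O\Big(\frac{\ell^6}{n^{3/2}}\Big).$$

The event $\Omega$ is invariant under permutations of the samples. We may therefore replace $Y_n/(1+Y_n)$ by the average of the $Y_i/(1+Y_i)$. By Eq. (9), this average is $(M/Z-2\lambda)/n$. **(End of Proof)**

## 4 Application to the Binomial Mixture

We first specify the model. We then introduce coordinates in which the size of $\rho$ is explicit, and finally estimate $M$.

### 4.1 The Model and the Prior

Let $b_x(t)=\binom Nx t^x(1-t)^{N-x}$. The learning machine and the true distribution are

$$p(x|w)=\sum_{i=1}^{K+1}a_ib_x(p_i),\qquad q(x)=\sum_{j=1}^Ka_j^*b_x(p_j^*). \tag{15}$$

The set $W$ is given by $a_i\ge0$, $\sum_ia_i=1$ and $0\le p_i\le1/2$. Including the null set where some $p_i=0$ changes no integral. The true values satisfy $a_j^*>0$, $\sum_ja_j^*=1$ and $0<p_1^*<\dots<p_K^*\le1/2$. We assume the following.

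- **(A1)** $N\ge2K$.
- **(A2)** $p_1^*<1/2$.
- **(A3)** The prior is Lipschitz continuous on $W$. It is positive at some parameter obtained from the true mixture by splitting a component with $p_k^*<1/2$ into two components at the same location.

Condition (A1) is the one used in Appendix B of Yamazaki et al. (2010); the inequality is printed in reverse in their Section 4.1. Condition (A2) is automatic for $K\ge2$, and $p_K^*=1/2$ is then allowed. It excludes only the case $K=1$, $p_1^*=1/2$, where Eq. (1) fails (see the Appendix). The original theorem does not specify the prior, and its proof treats the prior as a positive constant. Condition (A3) covers every smooth prior that is positive on the true parameters.

From now on, $\lambda=K-1/4$.

### 4.2 Distance from the True Distribution and Its Volume

Let $p^*_{\sigma(i)}$ be the true location nearest to $p_i$, with ties assigned to the smaller index. For each surjection $\{1,\dots,K+1\}\to\{1,\dots,K\}$, the parameters whose map $\sigma$ equals that surjection form a *cell*. In a cell, exactly one index $k$ has two preimages $i<i'$. We call the cell *inner* if $p_k^*<1/2$, and an *edge cell* otherwise.

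Describe this pair by its mass $\alpha_k$, mean $\mu_k$, mixing ratio $\theta\in[0,1]$ and difference $s$:

$$a_i=\alpha_k\theta,\quad a_{i'}=\alpha_k(1-\theta),\quad p_i=\mu_k+(1-\theta)s,\quad p_{i'}=\mu_k-\theta s. \tag{16}$$

We ignore the null set $\alpha_k=0$. For $j\ne k$, let $\alpha_j$ and $\mu_j$ be the weight and location of the one component assigned to $j$. Put

$$u=(\alpha_1-a_1^*,\dots,\alpha_{K-1}-a_{K-1}^*,\ \mu_1-p_1^*,\dots,\mu_K-p_K^*)\in R^{2K-1},\qquad v=\theta(1-\theta)s^2. \tag{17}$$

Then $(u,\theta,s)$ are coordinates on the cell, and $dw=\alpha_k\,du\,d\theta\,ds$. The number $v$ is the variance of the pair.

**Lemma 3** *Every parameter with sufficiently small $\rho$ belongs to a cell. On each cell,*

$$h(x,w)=Q_x(u)+v\,R_x(u,\theta,s), \tag{18}$$

*where $Q_x$ and $R_x$ are polynomials and $Q_x(0)=0$. Moreover,*

$$c(|u|+v)\le\rho\le C(|u|+v). \tag{19}$$

**Proof:** For a polynomial $f$, the polynomial

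$$\theta f(\mu+(1-\theta)s)+(1-\theta)f(\mu-\theta s)-f(\mu)$$

vanishes at $\theta=0$ and at $\theta=1$, and has a double zero at $s=0$. It is thus divisible by $v$. Taking $f=b_x$ gives Eq. (18), with $Q_x=\sum_j\alpha_jb_x(\mu_j)/q(x)-1$. The upper bound in Eq. (19) follows.

Now take any $w\in W$, and put

$$\Delta(f)=\sum_ia_if(p_i)-\sum_ja_j^*f(p_j^*).$$

The $b_x$ span the polynomials of degree at most $N$, and $\Delta(b_x)=q(x)h(x,w)$. By (A1), $\Delta(f)=O(\rho)$ for every fixed $f$ of degree at most $2K$.

First choose $f(t)=\prod_j(t-p_j^*)^2$. It vanishes at the true locations. At $t=p_i$, all its factors with $j\ne\sigma(i)$ are bounded below. Hence

$$D:=\sum_ia_i\big(p_i-p^*_{\sigma(i)}\big)^2\le C\Delta(f)\le C\rho. \tag{20}$$

Next put $\alpha_j=\sum_{\sigma(i)=j}a_i$ and $\beta_j=\sum_{\sigma(i)=j}a_i(p_i-p_j^*)$. For a fixed polynomial $f$, Taylor's formula gives

$$\Delta(f)=\sum_j\big\{(\alpha_j-a_j^*)f(p_j^*)+\beta_jf'(p_j^*)\big\}+O(D). \tag{21}$$

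By Hermite interpolation, we can choose $f$ of degree at most $2K-1$ so that any one of the $2K$ numbers $f(p_j^*)$, $f'(p_j^*)$ is one and the others are zero. Therefore $|\alpha_j-a_j^*|+|\beta_j|\le C\rho$.

When $\rho$ is below a small constant, it follows that $\alpha_j\ge a_j^*/2$ for all $j$, so $\sigma$ is surjective. The relations $\beta_j=\alpha_j(\mu_j-p_j^*)$ and $\alpha_kv\le D$ then give $|u|+v\le C\rho$. For larger $\rho$, this inequality holds because $|u|+v$ is bounded. **(End of Proof)**

Fix a small $\delta>0$. The part of an inner cell where $|u|+|s|<\delta$ is then exactly

$$U=\{(u,\theta,s):\ |u|+|s|<\delta,\ \ 0\le\theta\le1,\ \ \mu_K\le1/2\}, \tag{22}$$

and $\alpha_k\ge a_k^*/2$ on $U$. The last constraint is vacuous if $p_K^*<1/2$, and it reads $u_{2K-1}\le0$ if $p_K^*=1/2$. Define

$$\omega=\min\{1,(|u|+|s|)/\delta\}\ \text{ on the inner cells},\qquad\omega=1\ \text{ on the rest of }W.$$

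This weight will bound all error terms in Section 4.3.

**Theorem 1** *For small $\varepsilon>0$,*

$$c\,\varepsilon^{2\lambda}\le\int_{\rho\le\varepsilon}\varphi\,dw\le C\varepsilon^{2\lambda}, \tag{23}$$

$$\int_{\rho\le\varepsilon}\omega\,dw\le C\varepsilon^{2K}\log\frac1\varepsilon. \tag{24}$$

**Proof:** By (A3), there are an inner cell and an interval of $\theta$ on which $\varphi\ge c$ for all small $u$ and $s$. By Eq. (19), the points of $U$ with $|u|\le c\varepsilon$ and $|s|\le c\sqrt\varepsilon$ satisfy $\rho\le\varepsilon$. This gives the lower bound in Eq. (23), because $2\lambda=(2K-1)+1/2$.

For the upper bounds, Lemma 3 allows us to work in one cell, with $|u|\le C\varepsilon$ and $s^2\le C\eta$, where $\eta=\varepsilon/(\theta(1-\theta))$. Integration over $u$ contributes at most $C\varepsilon^{2K-1}$. Integration over $s$ and $\theta$ contributes at most $C\int_0^1\sqrt\eta\,d\theta=C\pi\sqrt\varepsilon$. This proves Eq. (23).

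For Eq. (24), fix $u$ and $\theta$. In an inner cell, $\omega\le C(\varepsilon+|s|)$ and $s^2\le C\min\{1,\eta\}$. In an edge cell, $p_i,p_{i'}\le1/2=p_k^*$ implies

$$\theta(1-\theta)|s|\le1/2-\mu_k\le C\varepsilon,$$

so $|s|\le C\min\{1,\eta\}$. In both cases, $\int\omega\,ds\le C\min\{1,\eta\}$. Finally, $\int_0^1\min\{1,\eta\}\,d\theta\le C\varepsilon\log(1/\varepsilon)$. **(End of Proof)**

Eq. (23) already gives what the Newton diagram was used to find. The function $H=\sum_xq\,(h-\log(1+h))$ is at least $c\rho^2$ everywhere, and at most $C\rho^2$ for $\rho\le1/2$. The prior mass $\Phi(t)$ of $\{H<t\}$ is therefore of exact order $t^\lambda$ as $t\downarrow0$. For $-\lambda<z<0$, the integral $J(z)=|z|\int_0^\infty t^{z-1}\Phi(t)\,dt$ is finite, and it is of exact order $1/(z+\lambda)$ as $z\downarrow-\lambda$. Thus the largest pole is $-(K-1/4)$ and its order is $m=1$.

### 4.3 Derivation of the Generalization Error

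We can now prove the main theorem without Eq. (5).

**Theorem 2** *Let the learning machine and the true distribution be given by Eq. (15), and assume (A1)–(A3). Then*

$$G(n)=\Big(K-\frac14\Big)\frac1n+O\Big(\frac{(\log n)^{6K+5}}{n^{5/4}}\Big). \tag{25}$$

*In particular, Eq. (1) holds.*

**Proof:** Theorem 1 gives condition (12). By Lemma 2, it suffices to show that $E[1_\Omega|M|/Z]\le C\ell^{6K+5}n^{-1/4}$.

In an inner cell, define

$$V=\sum_{j=1}^{2K-1}u_j\frac\partial{\partial u_j}+\frac s2\frac\partial{\partial s},\qquad\psi=(1-\omega)\,\varphi\,\alpha_k.$$

Then $(1-\omega)\varphi\,dw=\psi\,du\,d\theta\,ds$. The function $\psi$ is Lipschitz on $U$ and vanishes where $|u|+|s|\ge\delta$. The divergence of $V$ is $(2K-1)+1/2=2\lambda$. Moreover, $V$ is tangent to the faces $\theta=0$, $\theta=1$ and, if it is present, $u_{2K-1}=0$. Integration by parts therefore produces no boundary term. Since $VL=T[Vh]$, it gives

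$$\int_U\big(T[Vh]+2\lambda L\big)\psi\;du\,d\theta\,ds=-\int_UL\,V\psi\;du\,d\theta\,ds. \tag{26}$$

Split $\varphi=\omega\varphi+(1-\omega)\varphi$ in Eq. (13), and apply Eq. (26) to the second part:

$$M=\int_W\big(T[h]+2\lambda L\big)\omega\varphi\,dw+\sum_{\text{inner cells}}\int_U\big(T[h-Vh]\,\psi-L\,V\psi\big)\,du\,d\theta\,ds. \tag{27}$$

We show that every term carries a factor $\omega$. On $U$, the coefficients of $V$ are $O(\omega)$, so $|V\psi|\le C\omega$ almost everywhere and $|VR_x|\le C\omega$. Since $Vv=v$, Eq. (18) gives

$$h-Vh=(Q_x-VQ_x)-v\,VR_x.$$

The polynomial $Q_x-VQ_x$ has no constant or linear term. Hence, by Eq. (19),

$$\|h-Vh\|\le C(|u|^2+v\omega)\le C\rho\,\omega. \tag{28}$$

The function $h-Vh$ is centered, because $h$ is centered for every $w$.

Now suppose that $\Omega$ occurs. On $B$, Lemma 1(b) and Eq. (28) bound every integrand in Eq. (27) by $C\ell^4\omega L$. Outside $B$, the integrands are negligible by Lemma 1(a). Since $du\,d\theta\,ds\le C\,dw$ on $U$,

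$$|M|\le C\ell^4\int_B\omega L\,dw+O(n^{-K}).$$

As in the classical consistency argument of Schwartz (1965), we average the numerator over the samples and bound the denominator from below. The set $B$ and the weight $\omega$ do not depend on the samples, and $E[L]=1$ for every $w$. Thus Eq. (24), with $\varepsilon=\ell^2/\sqrt n$, gives

$$E[1_\Omega|M|]\le C\ell^{4K+5}n^{-K}.$$

By Lemma 1(c), $1/Z\le C\ell^{2K}n^{K-1/4}$ on $\Omega$. The product of these two bounds is the required estimate. Replacing $n-1$ by $n$ in Eq. (14) changes the leading term by $O(n^{-2})$, and Eq. (25) follows. **(End of Proof)**

## 5 Discussion and Conclusions

First, we compare the two calculations of the coefficient. The original proof reduces the Kullback divergence to moments, evaluates two confluent Vandermonde determinants, and changes coordinates three times. It then checks non-degeneracy and selects a toric modification from a subdivided fan. Here these steps are replaced by Lemma 3 and Eq. (23). The saving comes from the positivity of the weights: the single polynomial $\prod_j(t-p_j^*)^2$ controls every second-order term, so no cancellation has to be followed. The estimate also holds on whole cells. It covers the true parameters where a weight vanishes, those where two components coincide, and their intersections at once.

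Second, we compare the passages from the coefficient to the error. The earlier proofs quote Eq. (5), which rests on resolution of singularities and the analytic continuation of the zeta function. Section 3 and the proof of Theorem 2 replace that theory for this model and give a smaller remainder. They also explain the value of the coefficient. The number $2\lambda$ is the divergence of the scaling $V$: each of the $2K-1$ identifiable parameters contributes $1$, and the difference within the redundant pair contributes $1/2$.

Finally, the method has a limited scope. Section 3 uses the finiteness of the sample space, and Section 4 uses a scaling under which the model is nearly homogeneous on most of the relevant prior mass. We make no claim for continuous data or for models with $m>1$.

## Appendix: The Excluded Boundary Case

We show that Eq. (1) is false for $K=1$ and $p_1^*=1/2$, with any bounded prior density. In this case the only cell is an edge cell, so $\omega\equiv1$. The proofs of Lemma 1(a), Lemma 3 and Eq. (24) use neither (A2) nor (A3). Since $E[L]=1$, they give

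$$E[1_\Omega Z]\le C\int_Bdw+O(n^{-1})\le C\ell^5/n.$$

Apply Jensen's inequality conditionally on $\Omega$, and use $\log Z\le Cn$ on $\Omega^c$. Since $Z=\prod_{j=0}^{n-1}p(X_{j+1}|X^j)/q(X_{j+1})$, we obtain

$$\sum_{j=0}^{n-1}G(j)=-E[\log Z]\ge(1-o(1))\log n.$$

Each $G(j)$ is finite, because $p(x|w)>0$ for almost every $w$. Eq. (1) would therefore make this sum $(3/4+o(1))\log n$, a contradiction. Hence (A2) cannot be removed.
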